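# Playing against Hedge Two Rounds at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hedge spreads a player's bet over $N$ options and reduces the weight of every option that is penalized. Anagnostou and Lambrou have found that an adversary with one indivisible unit of penalty per round inflicts the maximum total loss by always penalizing the heaviest option. We give a short proof of this theorem, which rests on a single exchange of two consecutive penalties and uses neither calculus nor convexity. The proof covers any number of options, any initial weights, any game length and any way of breaking ties. It also shows that, apart from degenerate cases, no other binary strategy is optimal.

## Keywords

Hedge Algorithm, Adversary, Greedy Algorithm, Binary Penalties, Exchange Argument

## 1. Introduction

An agent who repeatedly distributes traffic over network paths, or jobs over processors, must commit to an allocation before its cost is known. The *Hedge* algorithm of Freund and Schapire [1] bases this allocation on past costs. Its worst performance can be found by letting an adversary choose the costs.

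Anagnostou and Lambrou [2] have studied an adversary with a limited penalty budget, and their main theorem states that greedy play is optimal among binary strategies. In this paper we give a simpler proof. Section 1 describes the game and earlier work, Section 2 formulates the adversary's problem, and Section 3 contains the proof and two by-products. Our main observation is that the adversary's last non-greedy move can be exchanged with the move that follows it, at no cost to the adversary.

### 1.1. The Bandit Game

The full information game has $N$ options and lasts for $T$ rounds, numbered $t=0,\dots,T-1$. In round $t$ the player places a share $p_i^t\ge 0$ of a unit bet on option $i$. The adversary announces penalties $\ell_i^t\ge 0$, subject to the budget $\sum_i \ell_i^t=1$, and the player loses

$$L^t=\sum_{i=1}^N p_i^t\,\ell_i^t .$$

Penalties are *binary* if they all belong to $\{0,1\}$. In that case exactly one option is penalized in each round, and the player loses the share placed on it.

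### 1.2. The Hedge Algorithm

Hedge starts from weights $w_i^0\ge0$ with sum $1$ and uses a fixed parameter $\beta\in[0,1]$. Its bets and updates are

$$p_i^t=\frac{w_i^t}{\sum_{k=1}^N w_k^t},\qquad w_i^{t+1}=w_i^t\,\beta^{\ell_i^t}. \tag{1}$$

Thus a binary penalty multiplies one weight by $\beta$ and leaves the others unchanged.

In the extreme case $\beta=0$ (with $0^0=1$) a penalty erases a weight. We then assume that $T$ is at most the number of positive initial weights, because in a longer game greedy play erases them all and the bet in (1) is undefined. The total weight is therefore positive in every round of every game with binary penalties that we consider.

### 1.3. Adversarial Analysis

In [2] Anagnostou and Lambrou have stated the optimality of the greedy adversary as their Proposition 1, in the setting of $N$ options. Their argument is written out for two options, where a penalty sequence is a walk along a logistic curve. They remove the backward excursions of this walk by using concavity, the mean value theorem, and a symmetry argument at the inflection point. They have summarized the same argument in [3], where fractional penalties are also analyzed. We know of no other proof of the theorem.

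Several authors have treated related problems. Gravin, Peres and Sivan [4] have found the adversary that maximizes regret against two option Hedge, again by rearranging the loops of a one-dimensional walk. Guo and Mu [5] have used the Bellman equation to compute optimal play against Hedge in $2\times2$ zero-sum games, where it differs in general from greedy play. Assos, Dagan and Daskalakis [6] have solved the continuous time version for all zero-sum matrix games. Recently Su and Vlatakis-Gkaragkounis [7] have observed that in zero-sum games greedy play is optimal up to the learner's regret.

Our method, the interchange of adjacent decisions, is classical in scheduling, where it was used by Johnson [8] and Smith [9]. Tracking the total weight is standard in the analysis of Hedge [1]. The fact that Hedge's state does not depend on the order of past penalties is used in [2], [4] and [5]. Our contribution is to show that one interchange, made at the right round, proves the theorem for every $N$.

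## 2. Problem Formulation

With binary penalties the adversary faces the following problem.

**Problem 1.** *Given $N$, $T$, $\beta$ and the initial weights, find a sequence of penalized options $(i_0,\dots,i_{T-1})\in\{1,\dots,N\}^T$ that maximizes the total loss*

$$\sum_{t=0}^{T-1}L^t=\sum_{t=0}^{T-1}p_{i_t}^t , \tag{2}$$

*where the bets are given by* (1). □

A maximizing sequence is called *optimal*. Adaptive or randomized strategies can do no better, since each of their runs produces one of these $N^T$ sequences, and the sequence determines the loss (2).

## 3. Binary and Greedy Schemes

### 3.1. Greedy Behavior

A round is *greedy* if the penalized option has maximum current weight, and a sequence is greedy if all its rounds are. A greedy round produces a loss equal to the largest weight divided by the total weight, and it multiplies one copy of the largest weight by $\beta$. Both the loss and the new multiset of weights depend only on the old multiset. Hence *all greedy sequences produce the same total loss*, however ties are broken.

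### 3.2. Optimality of the Greedy Behavior

**Proposition 1** (Anagnostou and Lambrou [2]). *Every greedy sequence maximizes the total loss among all sequences of binary penalties.* □

**Proof:** By Section 3.1 it suffices to find one optimal sequence that is greedy. Among the optimal sequences choose one for which $(L^0,\dots,L^{T-1})$ is lexicographically largest. Suppose that it is not greedy, and let $t$ be its *last* non-greedy round. The option $j$ penalized in this round has share

$$b=p_j^t<a=\max_k p_k^t .$$

Round $t$ is not the final round, for otherwise penalizing a heaviest option instead of $j$ would increase the total loss. So round $t+1$ exists and is greedy. The penalty on $j$ has not changed the set of heaviest options. Therefore round $t+1$ penalizes an option $i\neq j$ with $p_i^t=a$.

Exchange these two penalties. Either order multiplies each of the weights of $i$ and $j$ by $\beta$ once, so the losses of all other rounds stay the same. Put $c=1-\beta$. Penalizing an option with share $x$ multiplies the total weight by $1-cx$, so the loss $L^t+L^{t+1}$ equals

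$$
\begin{aligned}
b+\frac{a}{1-cb}&=a+b+\frac{abc}{1-cb}\qquad\text{before the exchange,}\\[4pt]
a+\frac{b}{1-ca}&=a+b+\frac{abc}{1-ca}\qquad\text{after the exchange.}
\end{aligned}
\tag{3}
$$

Since $abc\ge0$ and $0<1-ca\le 1-cb$, the total loss has not decreased, and the new sequence is also optimal. However, $L^t$ has risen from $b$ to $a$, while all earlier losses are unchanged. This contradicts the choice of the sequence. □

### 3.3. Uniqueness and Unused Budget

The lexicographic choice serves only to cover degenerate parameters. In all other cases the exchange is a strict improvement, and this gives the converse of Proposition 1.

**Proposition 2.** *If $0<\beta<1$ and all initial weights are positive, then every optimal sequence is greedy.* □

**Proof:** Take any non-greedy sequence and consider its last non-greedy round. If this is the final round, a greedy move in its place increases the total loss. Otherwise make the exchange described above. All weights remain positive, so $abc>0$ and $0<1-ca<1-cb$. By (3) the total loss strictly increases. □

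In [3] the budget is also written as $\sum_i\ell_i^t\le1$, which allows a binary adversary to pass a round. Passing is the same as penalizing an additional option of weight zero. Proposition 1 allows such an option, and a greedy adversary never selects it. Greedy play is therefore optimal under this budget too.

## 4. Conclusion

We have proved that the greedy adversary is optimal among binary adversaries of Hedge, for any number of options. The reason is visible in (3). Two consecutive penalties on different options collect the two original shares plus a bonus due to normalization, and the bonus is at least as large when the heavier option comes first. One application of this comparison, at the last non-greedy round, settles games of every length.
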